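# AN INSTANCE-WISE LOWER BOUND FOR STEEPEST DESCENT ITERATIONS FOR THE SYMMETRIC EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sharp estimates for steepest descent on the Rayleigh quotient describe the worst initial vectors. We bound how much faster the iteration can be from any other vector. Let a symmetric matrix be given, and let the initial vector enclose an angle $\varphi<\pi/2$ with the eigenspace of the smallest eigenvalue. Suppose that the Lanczos method needs $m$ steps to reduce the eigenvalue error by the factor $2\varepsilon<1$. Then, in exact arithmetic, $s$-step steepest descent from the same vector needs at least $c\,m^2/\big(s^2\log(1/(\varepsilon\cos^2\varphi))\big)$ iterations to reduce it by the factor $\varepsilon$. The constant $c>0$ is absolute, though very small, and nothing is assumed about the spectrum. Examples show that the bound is optimal up to the constant. Corresponding results hold for steepest ascent and, for positive definite matrices, for the $A$-gradient iterations and restarted conjugate gradients.

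**Key words.** Steepest descent/ascent, Rayleigh quotient, restarted Lanczos method, lower bound, conjugate gradients.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$. We study the approximation of $\lambda_1$ by minimizing the Rayleigh quotient over Krylov subspaces,

$$\rho(x)=\frac{(x,Ax)}{(x,x)},\qquad \mathcal K_m(A,x)=\operatorname{span}\{x,Ax,\dots,A^mx\}.$$

The *$s$-step steepest descent iteration* takes for $x_{j+1}$ a minimizer of $\rho$ in $\mathcal K_s(A,x_j)$. For $s=1$ this is the gradient iteration with optimal step length, and for $s>1$ it is the restarted Lanczos method. The unrestarted *Lanczos method* computes the minimum $\Lambda_m$ of $\rho$ in $\mathcal K_m(A,x_0)$. Exact arithmetic is assumed throughout.

These descent iterations were analyzed early on by Hestenes and Karush [7, 8]. Put $g=(\lambda_2-\lambda_1)/(\lambda_n-\lambda_2)$, and let $T_s$ be the Chebyshev polynomial of degree $s$. If $\rho(x_j)<\lambda_2$, then

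$$\frac{\rho(x_{j+1})-\lambda_1}{\lambda_2-\rho(x_{j+1})}\le T_s(1+2g)^{-2}\,\frac{\rho(x_j)-\lambda_1}{\lambda_2-\rho(x_j)};\tag{1.1}$$

see Knyazev [9, §1.4]. For $s=1$, a simple eigenvalue $\lambda_1$ with eigenvector $e_1$, and $x_j\not\perp e_1$, one also has [10, 12]

$$\tan\angle(x_{j+1},e_1)\le(1+g)^{-1}\tan\angle(x_j,e_1).\tag{1.2}$$

Neymeyr, Ovtchinnikov and Zhou [12] proved sharp Ritz value estimates for $s=1$ in every eigenvalue interval. They treat descent and ascent with both the Euclidean gradient and the $A$-gradient. For larger $s$ see [15].

The poorest convergence in [12] occurs in three-dimensional invariant subspaces. This leaves open how much the estimates could gain from information on the whole spectrum and on the initial vector. Results for general initial vectors are mostly asymptotic. For linear systems they include those of Akaike [1], Forsythe [4], Yu [14], and Colbrook, Stepaniants and Townsend [3]. For eigenproblems see the discussion in [9, §1.3]. Such results do not bound the time needed for a prescribed accuracy, because the eigenvector components that decide the limit behavior can initially be arbitrarily small.

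The purpose of this paper is a non-asymptotic lower bound for each individual problem. Let $\varphi<\pi/2$ be the angle between $x_0$ and the eigenspace of $\lambda_1$. Let $k(\varepsilon)$ and $m(\varepsilon)$ be the first indexes at which $\rho(x_k)-\lambda_1$ and $\Lambda_m-\lambda_1$, respectively, are at most $\varepsilon(\rho(x_0)-\lambda_1)$. The inclusion $x_k\in\mathcal K_{sk}(A,x_0)$ gives $k(\varepsilon)\ge m(\varepsilon)/s$. We prove, with an absolute constant $C$, that

$$k(\varepsilon)\ \ge\ \frac{m(2\varepsilon)^2}{C^2s^2\,\log\big(1/(\varepsilon\cos^2\varphi)\big)},\qquad 0<\varepsilon<\tfrac12 .\tag{1.3}$$

The quadratic relation between the worst-case bounds of the two methods is familiar. By (1.3), it also holds as an inequality between their actual iteration numbers. In particular, suppose that $\varphi\le\pi/4$, $g\le1$ and $m(2\varepsilon)$ has the Chebyshev order $g^{-1/2}\log(1/\varepsilon)$. Then steepest descent ($s=1$) needs at least the order $g^{-1}\log(1/\varepsilon)$ that corresponds to the convergence factor of [12]. Our value $C=10^6$ is crude, so (1.3) determines orders of growth and does not predict practical iteration numbers.

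The closest predecessor concerns *stationary* iterations. The monomial $\xi^k$ can be approximated on $[-1,1]$ within $\varepsilon$ by a polynomial of degree $O(\sqrt{k\log(1/\varepsilon)})$; see Newman and Rivlin [11], Carne [2] and the survey [13]. This does not apply directly to steepest descent. Its step lengths depend nonlinearly on $x_0$ and can be far larger than $1/\|A\|$, and its iteration polynomial can be very large on the spectrum. We overcome this by adapting the monotonicity argument of Akaike and Forsythe to the Rayleigh quotient in a family of shifted geometries. We know of no earlier bound of the form (1.3) for optimal step lengths, even for linear systems.

Section 2 shows that short steps persist. Section 3 lowers the degree of a polynomial with positive zeros. Section 4 combines these facts to prove (1.3), shows its sharpness and treats linear systems.

## 2. Persistence of short steps

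After a shift we have $\lambda_1=0$. We scale each iterate so that its projection onto the null space of $A$ is the same unit vector $e_1$. Write $\mathcal K_m(x)=\mathcal K_m(A,x)$ and

$$N_j=\|x_j\|^2,\qquad F_j=(x_j,Ax_j),\qquad \rho_j=F_j/N_j,\qquad r_j=Ax_j-\rho_jx_j .$$

Thus $N_j\ge1$ and $N_0=1/\cos^2\varphi$. The error measure $F_j$ is taken from [9]. The spectral measure $\mu_j$ is defined by $\int f\,d\mu_j=(x_j,f(A)x_j)$.

Suppose that $\mathcal K_s(x_j)$ is not invariant under $A$. Then its Ritz values $\rho_{j+1}<\theta_{j,1}<\dots<\theta_{j,s}$ are positive, $r_{j+1}$ is nonzero and orthogonal to $\mathcal K_s(x_j)$, and

$$x_{j+1}=p_j(A)x_j,\qquad p_j(t)=\prod_{i=1}^s(1-t/\theta_{j,i}).$$

We call $\omega_j=\sum_i1/\theta_{j,i}$ the *step length*. For $a>0$ let $B=A+aI$, $R=B^{-1}$, $\alpha_j=\rho_j+a$ and

$$G_j(a)=(r_j,Rr_j),\qquad \gamma_j(a)=\frac{(r_j,Rr_{j+1})^2}{G_j(a)\,G_{j+1}(a)} .$$

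So $\gamma_j(a)$ is the squared cosine of the $B$-angle between two consecutive $B$-gradients. When $j$ is fixed we drop it, and we mark the indexes $j+1$ and $j+2$ by one and two primes.

The orthogonality $r'\perp\mathcal K_s(x)$ gives $N'=(x',p(A)x)=p(\rho')(x',x)$. Since $0<p(\rho')\le e^{-\omega\rho'}$, it follows that

$$N'\le e^{-2\omega\rho'}N.\tag{2.1}$$

For a polynomial $v$ of degree at most $s+1$, the quotient $(v(t)-v(-a))/(t+a)$ has degree at most $s$. Hence

$$(r',Rv(A)x)=v(-a)\,(r',Rx).\tag{2.2}$$

The choice $v=(t-\rho')p$ yields

$$G'=-\alpha'p(-a)\,(r',Rx),\tag{2.3}$$

and in particular $(r',Rx)\neq0$.

If $\mathcal K_s(x')$ were invariant, we could take for $v$ the minimal polynomial of $x'$. The left side of (2.2) would then vanish and the right side would not. So if $\mathcal K_s(x_0)$ is not invariant, then no $\mathcal K_s(x_j)$ is. *We assume this in the rest of the section.* The sequences $\rho_j$, $N_j$ and $F_j$ are then positive and decreasing.

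From $r=Bx-\alpha x$ and $(r,x)=0$ one gets

$$(r,Rx)=-G/\alpha,\qquad (x,Rx)=N/\alpha+G/\alpha^2 .\tag{2.4}$$

With $Ax=r+\rho x$ this implies

$$S(a):=\int\frac{t^2}{t+a}\,d\mu=\frac{a^2}{\alpha^2}\,G+\frac{\rho F}{\alpha}\le G+\frac{\rho F}{a}.\tag{2.5}$$

**LEMMA 2.1.** *For every $a>0$ the following relations hold.*

(a) $G'=\gamma\,(\alpha'/\alpha)^2\,p(-a)^2\,G$.

(b) $\gamma\,p(-a)\le\rho'\alpha/(\rho\alpha')\le1$.

(c) $(1-\gamma)\,G\le N(\rho-\rho')\,\alpha/\alpha'$.

(d) $\gamma'\ge\gamma\cos^2\angle_B(x,x')$.

*Proof.* (a) By (2.2) with $v=t-\rho$ we have $(r',Rr)=-\alpha(r',Rx)$. Insert this and (2.3) into the definition of $\gamma$.

(b) By (2.3), (2.4) and (a),

$$\Phi(a):=\frac{(r',Rx)}{(r,Rx)}=\gamma\,p(-a)\,\frac{\alpha'}{\alpha}.$$

Let $v_0,v_1,\dots$ be the Lanczos basis of the cyclic subspace of $x$. In this basis $A$ is a tridiagonal matrix $H$ with nonzero off-diagonal entries $H_{i,i-1}$. The vectors $r$ and $r'$ are multiples of $v_1$ and $v_{s+1}$. Therefore $\Phi(a)$ is a constant multiple of $|z_{s+1}/z_1|$, where $z_i=(v_i,Rx)$.

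Let $H^{(i)}$ be the trailing principal submatrix of $H$ that begins at index $i\ge1$. The corresponding rows of the equation $BRx=x$ give

$$z_i=-H_{i,i-1}\,\kappa_i(a)\,z_{i-1},$$

where $\kappa_i(a)$ is the first diagonal entry of $(H^{(i)}+aI)^{-1}$. Each $\kappa_i$ is positive and decreasing in $a$, so $\Phi$ is decreasing. Since $\gamma\le1$ and $p(0)=1$, the limit $a\to0$ shows that $\Phi\le\rho'/\rho$.

(c) We use a Gauss quadrature argument; cf. [5]. Put $\chi=(t-\rho')p$ and $v(t)=(1-\chi(t)/\chi(-a))/(t+a)$. The polynomial $v$ has degree $s$, so $(x,v(A)x)$ does not change if $A$ is replaced by its compression to $\mathcal K_s(x)$. At the Ritz values, $v(t)=1/(t+a)\le1/\alpha'$. With (2.3), (2.4) and (a) we obtain

$$\frac N{\alpha'}\ge(x,v(A)x)=(x,Rx)-\frac{(r',Rx)}{\chi(-a)}=\frac N\alpha+\frac{(1-\gamma)G}{\alpha^2}.$$

(d) As in [1, 4], we compare iterates that are two steps apart. Let $u=(A-\rho'I)x$. Equations (2.2) and (2.3) with $v=(t-\rho'')p'$ give

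$$(u,Rr'')=(r',Rv(A)x)=\frac{\alpha''p'(-a)}{\alpha'p(-a)}\,G'.$$

The square of the left side is at most $(u,Ru)\,G''$. Applying (a) to both steps yields

$$\gamma\,(\alpha'/\alpha)^2G\le\gamma'\,(u,Ru).\tag{2.6}$$

The decomposition $Ru=(\alpha'/\alpha)Rr+(1-\alpha'/\alpha)x$ is $B$-orthogonal. Hence

$$(\alpha'/\alpha)^2G=(u,Ru)\sin^2\angle_B(Ru,x).$$

Moreover $Ru$ is $B$-orthogonal to $x'$, because $(u,x')=(x,r')=0$. The triangle inequality for acute angles gives $\sin\angle_B(Ru,x)\ge\cos\angle_B(x,x')$. Now (d) follows from (2.6). $\square$

By (b), a small angle between consecutive $B$-gradients forces a short step. By (d), a short step nearly preserves the bound on that angle. The next theorem iterates these two facts.

**THEOREM 2.2.** *If $a\ge10\rho_j$ and $\gamma_j(a)\ge3/4$, then $\omega_i<1/a$ for all $i\ge j$.*

*Proof.* If $\gamma_i(a)>1/2$, then Lemma 2.1(b) gives $1+a\omega_i\le p_i(-a)<2$. Thus $\omega_i<1/a$, and all zeros of $p_i$ exceed $a$.

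For such an index $i$, let $c_l$ be the squared norm of the component of $x_i$ along the Ritz vector for $\theta_{i,l}$. The Ritz vectors are orthogonal and $B$-orthogonal, so

$$\sum_lc_l(\theta_{i,l}-\rho_{i+1})=N_i(\rho_i-\rho_{i+1}),\qquad \sum_lc_l(\theta_{i,l}+a)=N_i\alpha_i\sin^2\angle_B(x_i,x_{i+1}).$$

For $\theta\ge a$ we have $(\theta+a)/(\theta-\rho_{i+1})\le2a/(a-\rho_i)$. Consequently

$$\sin^2\angle_B(x_i,x_{i+1})\le\frac{2a(\rho_i-\rho_{i+1})}{a^2-\rho_i^2}\le\frac{3(\rho_i-\rho_{i+1})}a .$$

If $\gamma_j,\dots,\gamma_i>1/2$, then Lemma 2.1(d) and a telescoping sum give $\gamma_{i+1}\ge\frac34(1-3\rho_j/a)>\frac12$. The theorem follows by induction. $\square$

We also need that the residual is not too small while progress remains to be made. For a fixed final index $k$ put $\Omega_i=\omega_i+\dots+\omega_{k-1}$.

**LEMMA 2.3.** *If $a\ge10\rho_i$, then $G_i(a)\le1.1\,F_i$. If in addition $\rho_i\ge2\rho_k$, then*

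$$G_i(a)\ge\rho_iN_k\,\max\left\{\frac{\rho_i}{53\,a},\ \frac1{108\,(1+2a\Omega_i)}\right\}.$$

*Proof.* The upper bound follows from (2.4) and $(x_i,Rx_i)\le N_i/a$.

Let $Q=p_i\cdots p_{k-1}$, so that $d\mu_k=Q^2d\mu_i$. All zeros of $Q$ exceed $\rho_k$, and hence $|Q|\le1$ on $[0,3\rho_k/2]$. By Markov's inequality this interval has $\mu_k$-measure at least $N_k/3$. The same is therefore true of its $\mu_i$-measure. On this interval $(t-\rho_i)^2/(t+a)\ge\rho_i^2/(16\cdot1.1\,a)$, which gives the first lower bound.

Inserting that bound into (2.5) yields $S_i(a)\le54\,(N_i/N_k)\,G_i(a)$. On the other hand, for $t\ge0$,

$$1-Q(t)^2\le\min\{1,2\Omega_it\}\le(1+2a\Omega_i)\,\frac t{t+a}.$$

Integration against $t\,d\mu_i$ gives $F_i/2\le F_i-F_k\le(1+2a\Omega_i)S_i(a)$. The second lower bound follows. $\square$

## 3. Reduction of the polynomial degree

In the next lemma, $Q$ stands for the iteration polynomial of a long run and $W$ for that of a short initial part. We approximate a damped version of $Q$ by a polynomial whose degree is at most that of $W$. The error is allowed to be large where $W$ is large. This is harmless later, because $W(A)$ maps one iterate to another iterate of smaller norm.

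**LEMMA 3.1.** *Let $Q(t)=\prod_\theta(1-t/\theta)$ be a finite product with all $\theta\ge a>0$, and let $\Omega=\sum_\theta1/\theta$. Let $W$ be a nonempty subproduct and let $b>0$. Then there are a polynomial $q$ with $\deg q\le\deg W$ and a nonincreasing function $w:[0,\infty)\to[0,1]$ such that $w(t)\ge e^{-3\Omega t}$ on $[0,a/2]$ and*

$$|q(t)-w(t)Q(t)|\le\delta\max\{1,|W(t)|\}\quad\text{for all }t\ge0,$$

*where*

$$\delta=2\exp\left(-\frac{(\log W(-b))^2}{18\pi^2\,b\,\Omega}\right)+e^{-a\Omega}.$$

*Proof.* Let $\nu(t)$ count the zeros of $W$ in $(0,t]$ with multiplicity. Choose a zero $\tau$ that maximizes $\nu(\tau)/\sqrt\tau$, and abbreviate $\nu=\nu(\tau)$. Then $\nu(t)\le\nu\sqrt{t/\tau}$ for all $t>0$, and so

$$\log W(-b)=\int_0^\infty\frac{b\,\nu(t)}{t(t+b)}\,dt\le\pi\nu\sqrt{b/\tau}.\tag{3.1}$$

Let $V$ be the product of those factors of $W$ whose zeros exceed $\tau$. Then

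$$|V(t)|\le1\quad(0\le t\le2\tau),\qquad |V(t)|\le(t/\tau-1)^{-\nu}|W(t)|\quad(t\ge2\tau).\tag{3.2}$$

In particular $|V|\le\max\{1,|W|\}$ on $[0,\infty)$. Put $D=\lceil8\tau\Omega\rceil$. Since $\tau\Omega\ge\nu\ge1$, we have $8\nu\le D\le9\tau\Omega$.

We replace the $\nu$ omitted factors by the approximation of a monomial from [11, 2, 13]. If $Y$ is a sum of $D$ independent uniform random signs, then $\xi^D=\mathbb E\,T_{|Y|}(\xi)$. The polynomial

$$U(\xi)=\mathbb E\big[T_{|Y|}(\xi)\,\mathbf 1_{|Y|\le\nu}\big]$$

has degree at most $\nu$ and satisfies $|U(\xi)|\le\max\{1,2|\xi|\}^\nu$ on $\mathbb R$. By Hoeffding's inequality, $|U(\xi)-\xi^D|\le2e^{-\nu^2/(2D)}$ on $[-1,1]$. Define

$$q(t)=V(t)\,U\Big(1-\frac t{4\tau}\Big),\qquad Z(t)=V(t)\Big(1-\frac t{4\tau}\Big)_+^D .$$

For $t\ge4\tau$ we have $Z(t)=0$ and $\max\{1,t/(2\tau)-2\}\le(t/\tau-1)/2$. There (3.2) gives $|q|\le2^{-\nu}|W|\le e^{-\nu^2/(2D)}|W|$. For $t\le4\tau$ we use the approximation property of $U$. Together,

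$$|q-Z|\le2e^{-\nu^2/(2D)}\max\{1,|W|\}\quad\text{on }[0,\infty).$$

By (3.1), the exponent satisfies $\nu^2/(2D)\ge(\log W(-b))^2/(18\pi^2b\Omega)$.

For $t>a/2$ set $w(t)=0$. On this range $|Z|\le e^{-2\Omega t}|V|\le e^{-a\Omega}\max\{1,|W|\}$. On $[0,a/2]$ set $w=Z/Q$. This proves the error bound.

Finally, $w(0)=1$, and on $[0,a/2]$

$$\frac d{dt}\log w\le-\frac D{4\tau}+\sum_\theta\frac1{\theta-t}\le0 .$$

On this interval $0<Q/V\le1$ and $t/(4\tau)\le1/8$. Hence $w(t)\ge(1-t/(4\tau))^D\ge e^{-3\Omega t}$. $\square$

## 4. Lower bounds for gradient iterations

The main theorem can be read as a lower bound for the restarted iteration or as a guarantee for the unrestarted one. It covers the four iterations of [12] and their $s$-step versions. Descent minimizes $\rho$ in the indicated subspace, and ascent maximizes it.

**THEOREM 4.1.** *Let $A$ be symmetric, $s\ge1$, $0<\varepsilon<1/2$ and $C=10^6$. Let $x_0$ not be an eigenvector. Consider one of the following cases.*

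1. ***Euclidean gradient.*** *The subspaces are $\mathcal K_m(x)=\mathcal K_m(A,x)$, and angles are Euclidean. The error is $\operatorname{err}(x)=\rho(x)-\lambda_1$ for descent and $\operatorname{err}(x)=\lambda_n-\rho(x)$ for ascent.*
2. ***$A$-gradient.*** *The matrix $A$ is positive definite, the subspaces are $\mathcal K_m(x)=\mathcal K_m(A^{-1},x)$, and angles are $A$-angles. The error is $\operatorname{err}(x)=1/\lambda_1-1/\rho(x)$ for descent and $\operatorname{err}(x)=1/\rho(x)-1/\lambda_n$ for ascent.*

*Let $\varphi<\pi/2$ be the angle between $x_0$ and the eigenspace of $\lambda_1$ (descent) or $\lambda_n$ (ascent). Suppose that the $k$th iterate of the $s$-step iteration satisfies $\operatorname{err}(x_k)\le\varepsilon\operatorname{err}(x_0)$. Then for some*

$$m\le C\,s\,\sqrt{k\,\log\frac1{\varepsilon\cos^2\varphi}}$$

*the corresponding extreme Ritz vector $y$ of $A$ in $\mathcal K_m(x_0)$ satisfies $\operatorname{err}(y)\le2\varepsilon\operatorname{err}(x_0)$.*

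*Proof.* **Case 1, steepest descent.** If $\mathcal K_s(x_0)$ is invariant, then it contains $e_1$, and $m=s$ suffices. Otherwise Section 2 applies. We prove the following claim by induction on $k$, for all such initial vectors.

*If $\rho_k\le\sigma<\rho_0/2$ and $L=\log\big(F_0/(\sigma N_k)\big)$, then $\Lambda_m\le2\sigma$ for some $m\le Cs\sqrt{kL}$.*

The theorem follows with $\sigma=\varepsilon\rho_0$, since $N_0/N_k\le1/\cos^2\varphi$.

Note that $L>\log2$ and $N_0\le e^LN_k$. Put

$$d=\lceil400\sqrt{kL}\,\rceil,\qquad \ell=220\,d,\qquad J=2\ell+d\le2\cdot10^5\sqrt{kL}.$$

If $J\ge k$ or $\rho_J\le2\sigma$, then $m=sJ$ suffices. This includes $k=1$.

Suppose next that $J<k$, $\rho_J>2\sigma$ and $\log(F_J/(\sigma N_k))\le L/2$. We apply the induction hypothesis to the initial vector $x_J$. Since $\mathcal K_m(x_J)\subset\mathcal K_{m+sJ}(x_0)$ and $J+C\sqrt{kL/2}\le C\sqrt{kL}$, the claim follows.

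It remains to treat the case

$$J<k,\qquad\rho_J>2\sigma,\qquad\log\frac{F_J}{\sigma N_k}>\frac L2.\tag{4.1}$$

Here $d<k$, so $L\le d/160000$ and $d>10^5$. For $i\le J$ we have

$$F_i\ge\rho_iN_k>2\sigma N_k=2e^{-L}F_0.\tag{4.2}$$

*Step 1: the steps become short.* Let $\beta=\ell/(8L)$, which exceeds $20$. We show that

$$\omega_i\,\rho_\ell<1/\beta\quad\text{for all }i\ge\ell.\tag{4.3}$$

Assume that $\gamma_j(\beta\rho_{j+1})<3/4$ for all $j<\ell$. By (2.1),

$$p_j(-\beta\rho_{j+1})^2\le e^{2\beta\omega_j\rho_{j+1}}\le(N_j/N_{j+1})^\beta.$$

The function $aG_j(a)$ increases with $a$. So Lemma 2.1(a) gives

$$G_{j+1}(\beta\rho_{j+1})\le\frac34\Big(\frac{N_j}{N_{j+1}}\Big)^{\beta}\frac{\rho_j}{\rho_{j+1}}\,G_j(\beta\rho_j)\le\frac34\Big(\frac{F_j}{F_{j+1}}\Big)^{\beta}G_j(\beta\rho_j).$$

Multiplying these inequalities and using Lemma 2.3 and (4.2), we get

$$\frac{2e^{-L}F_0}{53\beta}\le G_\ell(\beta\rho_\ell)\le1.1\,(3/4)^\ell e^{\beta L}F_0 .$$

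Since $(4/3)^\ell\ge e^{2\beta L}$, this implies $2^{\beta-1}\le30\beta$, which is false.

Hence $\gamma_j(\beta\rho_{j+1})\ge3/4$ for some $j<\ell$. Lemma 2.1(b) then gives $3/4\le(1+\beta\rho_{j+1}/\rho_j)/(1+\beta)$. Thus $\rho_{j+1}\ge\rho_j/2$ and $\beta\rho_{j+1}\ge10\rho_j$. Theorem 2.2 with $a=\beta\rho_{j+1}$ proves (4.3).

*Step 2: no short run carries most of the remaining step length.* By (4.2), $\rho_\ell/\rho_{2\ell}\le F_\ell/F_{2\ell}\le e^L$. We can therefore fix an index $j$ with

$$\ell\le j<2\ell,\qquad\rho_j-\rho_{j+1}\le\rho_jL/\ell.$$

Put

$$Q=p_j\cdots p_{k-1},\qquad\Omega=\Omega_j,\qquad a=1/\max_{j\le i<k}\omega_i .$$

All zeros of $Q$ are at least $a$, and $1\le a\Omega\le k$. By (4.3), $a\ge\beta\rho_j$. Some step with index $i\ge j$ has length $1/a$, so Theorem 2.2 forces $\gamma_j(a)<3/4$. Lemma 2.1(c) and (2.5) now give

$$S_j(a)/F_j\le4.4\,L/\ell+8L/\ell\le\eta:=13L/\ell .$$

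By concavity of the logarithm, $Q(t)\ge(1-t/a)^{a\Omega}$ on $[0,a]$. With $\xi=t/(t+a)$ it follows that

$$Q(t)^2\ge(1-2\xi)_+^{2a\Omega}\quad\text{for all }t\ge0.$$

The right side is convex and nonincreasing in $\xi$. The mean of $\xi$ under the probability measure $t\,d\mu_j/F_j$ is $S_j(a)/F_j$. Jensen's inequality therefore yields $F_k/F_j\ge(1-2\eta)^{2a\Omega}$. By (4.1), $F_k\le\sigma N_k$ and $\eta<0.01$,

$$L/2\le\log(F_j/F_k)\le4.2\,\eta\,a\Omega .$$

Consequently

$$a\Omega\ge\ell/110=2d.\tag{4.4}$$

*Step 3: the polynomial of the next $d$ steps is large to the left of the spectrum.* Let $W=p_j\cdots p_{j+d-1}$ and $b=2k/\Omega\ge a$. By (4.4), $\Omega_{j+d}\ge\Omega-d/a\ge\Omega/2$. Hence $\omega_i\ge1/b$ for some $i\ge j+d$. Theorem 2.2 shows that $\gamma_l(b)<3/4$ for $j\le l<j+d$.

Lemma 2.1(a), Lemma 2.3 with $b\Omega_{j+d}\le2k$, and (4.2) give

$$\frac{e^{-L}F_0}{270\,k}\le G_{j+d}(b)\le(3/4)^d\,W(-b)^2\,G_j(b)\le1.1\,(3/4)^d\,W(-b)^2F_0 .$$

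Since $300k\le d^2$, $L\le d/160000$ and $d>10^5$, we obtain

$$\log W(-b)\ge\tfrac12\big(d\log\tfrac43-L-2\log d\big)\ge d/7.\tag{4.5}$$

*Step 4: a trial vector for the Lanczos method.* Apply Lemma 3.1 to $Q$, $W$, $a$ and $b$. By (4.4), (4.5) and $b\Omega=2k$,

$$\delta\le2\exp\Big(-\frac{d^2}{1764\,\pi^2k}\Big)+e^{-2d}\le3e^{-9L}.$$

The vector $y=q(A)x_j$ lies in $\mathcal K_{sJ}(x_0)$. Write $y=z+f$ with $z=w(A)x_k$. Since $W(A)x_j=x_{j+d}$, the error bound of Lemma 3.1 gives

$$\|f\|^2\le\delta^2(N_j+N_{j+d})\le2\delta^2e^LN_k,\qquad(f,Af)\le\delta^2(F_j+F_{j+d})\le2\delta^2e^L\sigma N_k .$$

The function $w$ is nonincreasing, so

$$\int(t-\rho_k)\,w^2\,d\mu_k\le w(\rho_k)^2\int(t-\rho_k)\,d\mu_k=0.$$

Thus $(z,Az)\le\sigma\|z\|^2$.

At least half of the mass of $\mu_k$ lies in $[0,2\rho_k]\subset[0,a/2]$. By (2.1), $2\Omega\rho_k\le\log(N_j/N_k)\le L$. Hence

$$\|z\|^2\ge\tfrac12e^{-12\Omega\rho_k}N_k\ge\tfrac12e^{-6L}N_k .$$

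With $\zeta=2\delta e^{7L/2}\le6\cdot2^{-11/2}<1/6$, we therefore have $\|f\|\le\zeta\|z\|$ and $(f,Af)\le\zeta^2\sigma\|z\|^2$. The triangle inequality gives

$$\Lambda_{sJ}\le\rho(y)\le\sigma\Big(\frac{1+\zeta}{1-\zeta}\Big)^2<2\sigma .$$

This proves the claim.

**Case 1, steepest ascent.** Apply the result to $-A$.

**Case 2.** We use the substitution $\tilde x=A^{1/2}x$ of [12]. It maps $\mathcal K_m(A^{-1},x)$ onto $\mathcal K_m(A^{-1},\tilde x)$ and turns $A$-angles into Euclidean angles. The Rayleigh quotient of $A^{-1}$ at $\tilde x$ is $1/\rho(x)$. So Case 1 for $A^{-1}$ applies, with descent and ascent interchanged. $\square$

### 4.1. Sharpness

The bound has the correct order in $s$, $k$ and $\varepsilon$ simultaneously.

**THEOREM 4.2.** *Let $s\ge1$, $0<\varepsilon\le1/100$, and let $k\ge2\log(1/\varepsilon)$ be an integer. Then there are a symmetric matrix and an initial vector with $\tan^2\varphi\le1/10$ such that*

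$$k(\varepsilon)\le k,\qquad m(2\varepsilon)\ge\frac s6\sqrt{k\log(1/\varepsilon)} .$$

*Proof.* We adapt the worst-case construction for conjugate gradients in [6]. For $g>0$ and $m\ge1$ let

$$t_i=g+\tfrac12\big(1-\cos(i\pi/m)\big)\quad(0\le i\le m),\qquad A=\operatorname{diag}(0,t_0,\dots,t_m).$$

Let $l_i$ be the Lagrange polynomials for these nodes. The signs of the $l_i(0)$ alternate, so $\sum_i|l_i(0)|=T:=T_m(1+2g)$. For $E>0$ take $x_0=(1,\xi_0,\dots,\xi_m)^T$ with

$$t_i\xi_i^2\ge E\,|l_i(0)|/T.\tag{4.6}$$

If $y=q(A)x_0$ and $\deg q\le m$, then the Cauchy–Schwarz inequality gives

$$q(0)^2\le T\sum_i|l_i(0)|\,q(t_i)^2\le\frac{T^2}E\,(y,Ay).$$

Since $\|y\|^2\le q(0)^2+(y,Ay)/g$, it follows that

$$1/\Lambda_m\le T^2/E+1/g.\tag{4.7}$$

Now let $\vartheta=s^{-1}\sqrt{2\log(1/\varepsilon)/k}$. Choose $g$ by $1+2g=\cosh\vartheta$, and put $m=\lfloor\log(1/\varepsilon)/(4\vartheta)\rfloor\ge1$. Take $E=g/10$ and equality in (4.6). Then $\rho_0\le E$ and $\tan^2\varphi\le1/10$.

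Since $s\vartheta\le1$, we have $\cosh(s\vartheta)\ge e^{(s\vartheta)^2/3}$. So (1.1) gives

$$\rho_k\le\tfrac{10}9\,\varepsilon^{4/3}\rho_0\le\varepsilon\rho_0.$$

On the other hand $T^2\le e^{2m\vartheta}\le\varepsilon^{-1/2}$, and (4.7) gives

$$\Lambda_m\ge\frac{\rho_0}{\varepsilon^{-1/2}+0.1}>2\varepsilon\rho_0.$$

Thus $m(2\varepsilon)\ge m+1>s\sqrt{k\log(1/\varepsilon)/32}$. $\square$

The angle in (1.3) is also needed. Let $s=1$, $\varepsilon=1/10$ and $g\le1$, and choose $m$ with $T\ge3/g$. Take equality in (4.6) with $E=gT^2$, and then increase $\xi_0^2$ by $T^2$. This gives $T^2\le\tan^2\varphi\le2T^2$ and, by (4.7), $g/2\le\Lambda_m\le\rho_0\le2g$. Hence

$$m(2\varepsilon)>m\ge\frac{\log T}{2\sqrt g}.$$

By (1.2), $\rho_k\le4T^2(1+g)^{-2k}$, so $k(\varepsilon)=O(g^{-1}\log T)$. Therefore $m(2\varepsilon)^2/k(\varepsilon)$ is at least a constant multiple of $\log(1/\cos\varphi)$, which is unbounded in this family.

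### 4.2. Linear systems

The optimum $s$-gradient method [4] is the conjugate gradient method restarted after every $s$ steps. For $s=1$ it is steepest descent with exact line search.

**COROLLARY 4.3.** *Consider a linear system with a symmetric positive definite matrix $K$, and let $0<\varepsilon<1/2$. Suppose that $k$ cycles of the optimum $s$-gradient method reduce the $K$-norm of the error to at most $\varepsilon$ times its initial value. Then conjugate gradients from the same initial vector reduce it to at most $2\varepsilon$ times its initial value within $Cs\sqrt{2k\log(1/\varepsilon)}$ steps.*

*Proof.* Let $f_j$ be the error after $j$ cycles, with $f_0\ne0$. Galerkin orthogonality gives $(f_{j+2},f_j)_K=\|f_{j+1}\|_K^2$. So either $f_1=0$, and $s$ steps suffice, or no $f_j$ vanishes. In the latter case $Kf_j,\dots,K^sf_j$ are linearly independent for each $j$.

Apply $s$-step steepest descent to $A=\operatorname{diag}(0,K)$ with $x_0=(1,\tau f_0)$ and small $\tau>0$. Write $x_j=(1,\tau f_j^\tau)$. Then $f_{j+1}^\tau$ minimizes $\|f\|_K^2/(1+\tau^2\|f\|^2)$ over

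$$f_j^\tau+\operatorname{span}\{Kf_j^\tau,\dots,K^sf_j^\tau\},$$

and it is bounded by (2.1). If $f_j^\tau\to f_j$ as $\tau\to0$, then these affine spaces converge, and every limit point of $f_{j+1}^\tau$ minimizes $\|f\|_K$ in the limit space. By induction, $f_j^\tau\to f_j$ for all $j$.

For small $\tau$ we thus have $\rho_k\le\frac32\varepsilon^2\rho_0$ and $\frac32\cos^2\varphi\ge1$. Theorem 4.1 gives

$$\Lambda_m\le3\varepsilon^2\tau^2\|f_0\|_K^2\quad\text{for }m=\lfloor Cs\sqrt{2k\log(1/\varepsilon)}\rfloor.$$

For small $\tau$ this is less than $\lambda_{\min}(K)$. The Ritz vector can then be scaled to $(1,\tau q(K)f_0)$ with $q(0)=1$ and $\deg q\le m$. It satisfies

$$\tau^2\|q(K)f_0\|_K^2\,\big(1-\Lambda_m/\lambda_{\min}(K)\big)\le\Lambda_m .$$

Hence $\|q(K)f_0\|_K\le2\varepsilon\|f_0\|_K$ for small $\tau$. The optimality of conjugate gradients completes the proof. $\square$

## 5. Conclusion

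No refinement of the Ritz value estimates in [12] can guarantee fewer iterations than Theorem 4.1 permits, whatever it uses about the spectrum or the initial vector. The loss comes from choosing each step optimally on its own. It does not come from the small storage, since the Lanczos Ritz vector is itself obtained from $x_0$ by at most $m$ multiplications with shifted matrices.

Every lower bound for the Lanczos method now yields a squared lower bound for steepest descent. For a sparse matrix, let $\mathcal S$ be the set of indexes within graph distance $m$ of the support of $x_0$. Then $\Lambda_m$ is at least the smallest eigenvalue of the principal submatrix on $\mathcal S$.

For example, take the five-point Dirichlet Laplacian on the unit square with mesh width $h$. Let $x_0$ be supported in the left half of the square, with $\cos\varphi\ge h^p$ for a fixed $p$. For $m=\lfloor1/(4h)\rfloor$, comparison with a rectangle of width $3/4+O(h)$ gives $\Lambda_m-\lambda_1\ge7\pi^2/9-o(1)$. Also $\rho(x_0)\le8h^{-2}$. By (1.3), every such initial vector needs at least

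$$\frac{c_p\,h^{-2}}{s^2\log(1/h)}$$

iterations to reach $\rho(x_k)\le\lambda_1+1$ for small $h$, where $c_p>0$ depends only on $p$. So the mesh dependence that [12] derives from the worst-case factor occurs, up to a logarithm, for all of these vectors.

The best constant in Theorem 4.1 remains open. The proof uses that all iterates are polynomials in one symmetric matrix applied to $x_0$, and it does not cover general preconditioners or block iterations.
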